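# Constrained Value Iteration without Stationarity: Global Convergence at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Markov Decision Processes whose policies must satisfy linear resource constraints over a population. Abe et al. stated a convergence theorem for constrained value iteration under a strong stationarity condition, and asked whether the condition can be relaxed. We remove it, using a variant of the procedure in which the population weights depend on the current value estimate. For every finite MDP and every linearly constrained policy class, the variant converges to the global optimum within the class. If the reachable population distributions have affine dimension $k$, it finds an $\epsilon$-optimal policy with $O(\epsilon^{-k/2}\log(1/\epsilon))$ convex quadratic programs, whatever the number of states, actions and constraints. A stationary population is the case $k=0$. We prove that the exponent $k/2$ is optimal among all methods that access the policy class through convex optimization. We also show that the original procedure can cycle, even under strong stationarity as literally defined.

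## 1. INTRODUCTION

When limited resources are allocated to a population over time, the value of an action depends on what can be afforded later. Abe, Melville, Reddy, Pendus and Jensen [1] model this by a constrained population MDP. Their constrained value iteration replaces the greedy step of value iteration by a resource allocation problem, and the approach has been deployed in debt collection [2]. Their main theorem (Theorem 3.1 in [1]) asserts convergence to the optimal permissible policy when the population is strongly stationary. They leave the relaxation of this condition as an open problem.

Targeted marketing shows why the problem matters. A campaign is often run in order to turn occasional customers into regular ones, that is, to move the population. If no permissible policy moves the population, then maximizing the immediate reward is already optimal, and look-ahead gains nothing.

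Once the population moves, the problem is nonconvex and couples the states. Optimizing over a polytope of policies, or of transition kernels, is NP-hard [5, 18], and dynamic programming over sets of kernels is valid in general only under a product structure [7]. Local methods for restricted policy classes have global guarantees under closure or gradient dominance conditions [6, 9, 14]. The closest general results we know are those of Li, Kuhn and Sutter [10] for convex sets of kernels. Their Frank–Wolfe method leaves an error that depends on the degree of coupling. Their Langevin method reaches the global optimum, but its iteration bound is exponential in the dimension of the feasible set, which in our setting is typically $|S|(|A|-1)$.

In this paper we prove global convergence with no stationarity, product structure or dominance condition, and we determine the best possible rate. The rate is governed by the number $k$ of directions in which the population can move. Guessing the optimal occupancy distribution to accuracy $\epsilon$ would take of order $\epsilon^{-k}$ guesses. Our main observation is that accuracy $\sqrt\epsilon$ suffices if one guesses the *sum* of the optimal occupancy and a projection of the optimal value function, and subtracts the projection of the current value estimate at each iteration. This halves the exponent, and no further reduction is possible.

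Several ingredients come from earlier work. Vavasis [17] obtained an exponent of this form for quadratic programs with few negative eigenvalues. Our objective is instead a rational function of up to $(k+1)^2$ linear features of the policy. We use the performance difference identity [9] in its doubly robust form [15], the weighted norm argument of Tsitsiklis and Van Roy [16], and barycentric spanners [4]. Describing a primal-dual pair by its sum goes back to Minty [11]. Our damping rule is an ellipsoid method [12], with projections as in [8]; see [3] for ellipsoid methods under Minty-type conditions.

Section 2 fixes notation. Section 3 presents the procedure and the convergence theorem, and Section 4 describes how to carry the procedure out. Section 5 proves the matching lower bound, and Section 6 discusses open problems.

## 2. PRELIMINARIES: MARKOV DECISION PROCESSES

An MDP [13] has finite sets $S$ and $A$ of states and actions, an initial distribution $\mu$, transition probabilities $\tau(s'|s,a)$, expected rewards $R(s,a)$ and a discount factor $\gamma\in(0,1)$. We scale the rewards to lie in $[0,1]$ and write $\beta=1-\gamma$. Distributions are row vectors and value functions are column vectors. Inequalities between vectors are entrywise.

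For a stochastic policy $\pi$, let
$$P_\pi(s,s')=\sum_a\pi(s,a)\tau(s'|s,a),\qquad r_\pi(s)=\sum_a\pi(s,a)R(s,a).$$
The Bellman backup $T_\pi V=r_\pi+\gamma P_\pi V$ is affine in $\pi$. It maps $\mathcal V=[0,1/\beta]^S$ into itself and is a $\gamma$-contraction in the sup norm. Its fixed point is the value function $V_\pi$. The two-place version of $V$ is $Q(s,a)=R(s,a)+\gamma\sum_{s'}\tau(s'|s,a)V(s')$, so convergence of $V$ implies convergence of $Q$.

The occupancy distribution and the normalized return of $\pi$ are
$$d_\pi=\beta\mu(I-\gamma P_\pi)^{-1},\qquad J(\pi)=\beta\mu V_\pi=d_\pi r_\pi .$$
Substituting these definitions gives, for every $V$,
$$d_\pi(T_\pi V-V)=J(\pi)-\beta\mu V,\qquad T_\pi V-V=(I-\gamma P_\pi)(V_\pi-V).\tag{1}$$

## 3. CONSTRAINED VALUE ITERATION WITHOUT STATIONARITY

### 3.1 A Drifting Population MDP

As in [1], the permissible policies form a nonempty polytope $\Pi$, given by constraints
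$$\sum_{s,a}\mu(s)\,C_{i,s,a}\,\pi(s,a)\le B_i,\qquad i=1,\dots,n.$$
Let $J^*=\max_{\pi\in\Pi}J(\pi)$. A policy $\pi\in\Pi$ is *$\epsilon$-optimal* if $J(\pi)\ge J^*-\epsilon$, and *optimal* if $J(\pi)=J^*$.

**Definition 1.** *The drift space $Z$ is the linear span of the vectors $\mu P_{\pi_1}\cdots P_{\pi_t}-\mu$, where $t\ge1$ and $\pi_1,\dots,\pi_t\in\Pi$. The drift dimension is $k=\dim Z$. We write $m=k+1$.*

We always have $k\le|S|-1$. Also, $k$ is at most the rank of the $|S||A|\times|S|$ transition matrix, so it is small whenever transitions pass through a few latent customer types.

We have $k=0$ exactly when $\mu P_\pi=\mu$ for all $\pi\in\Pi$. This is the premise that motivates [1], namely that permissible actions leave the population unchanged. In that case $J(\pi)=\mu r_\pi$.

The entries of any vector in $Z$ sum to zero. The identity $(\nu-\mu)P_\pi=(\nu P_\pi-\mu)-(\mu P_\pi-\mu)$ shows that $ZP_\pi\subseteq Z$ for $\pi\in\Pi$. Let $\mathcal D$ be the set of probability vectors in $\mu+Z$. It is a polytope of dimension $k$. For $\pi\in\Pi$ we have $\mathcal DP_\pi\subseteq\mathcal D$, and hence $d_\pi\in\mathcal D$.

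### 3.2 Why the Procedure Must Be Modified

In one-place notation, constrained value iteration starts from $V_0=0$ and sets
$$\pi_t\in\arg\max_{\pi\in\Pi}\ \mu T_\pi V_{t-1},\qquad V_t=T_{\pi_t}V_{t-1}.\tag{2}$$
Let $P_a$ be the transition matrix when everyone receives the same action $a$. In [1] the maximization is written with the successor distribution $\mu P_a$ in place of $\mu$, and the two agree in the example below. The strong stationarity condition (Definition 1 in [1]) only compares $\mu P_a$ with $\mu$, so it holds whenever $\mu P_a=\mu$ for all $a$. This does not control state-dependent policies.

**PROPOSITION 3.1.** *There is a two-state MDP with one budget constraint, satisfying $\mu P_a=\mu$ for all $a$, on which every maximizer in (2) is unique and the estimates do not converge.*

PROOF. Let $S=\{1,2\}$, let $\mu$ be uniform, and let $\gamma=1/2$. The action *stay* keeps the state and earns $0$. The action *switch* changes the state, and earns $1$ in state 1 and $3/4$ in state 2. Both actions preserve $\mu$. The budget requires the switching probabilities to satisfy $p_1+p_2\le1$.

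Put $\Delta=V(2)-V(1)$. The gains $Q(s,\text{switch})-Q(s,\text{stay})$ in the two states are $1+\Delta/2$ and $3/4-\Delta/2$. If $\Delta\in\{0,3/4\}$, the unique maximizer is $p=(1,0)$, and the next value of $\Delta$ is $-1$. If $\Delta=-1$, the unique maximizer is $p=(0,1)$, and the next value of $\Delta$ is $3/4$. So both $V$ and $Q$ oscillate forever. □

### 3.3 Reweighted Constrained Value Iteration

We change the weights in (2), damp the greedy step, and repeat the backup between greedy steps. The weights are determined by a *reference* and an *anchor*, and the procedure tries every pair in a finite list. Fix $\epsilon\in(0,1]$ and put
$$\lambda=\sqrt{m/\beta}\ \ge 1,\qquad h=\beta\sqrt\epsilon/4 .$$

**References.** Choose an affine basis $b_0,\dots,b_k\in\mathcal D$ in which every point of $\mathcal D$ has barycentric coordinates in $[-2,2]$. By Cramer's rule, a simplex of maximum volume in $\mathcal D$ will do. Let $\sigma=\frac1m\sum_ib_i$, so that $\nu\le2m\sigma$ for all $\nu\in\mathcal D$. A *reference* is a vector
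$$\rho=b_0+\sum_{i=1}^kc_i(b_i-b_0),\qquad c_i\in\tfrac{\beta^2}{4m^2}\mathbb Z\cap[-2,2],$$
that satisfies $\rho\ge\beta\sigma/2$. Every reference lies in $\mathcal D$, and
$$\nu\le4\lambda^2\rho\qquad\text{for all }\nu\in\mathcal D.\tag{3}$$

A reference defines an inner product $\langle\xi,\zeta\rangle=\sum_s\xi(s)\zeta(s)/\rho(s)$ on the span of $\mathcal D$, with norm $\|\cdot\|$. The sum is over the support of $\rho$; by (3), all vectors in the span vanish elsewhere. The Cauchy–Schwarz inequality gives $\|\xi\|_1\le\|\xi\|$.

Let $z_1,\dots,z_k$ be an orthonormal basis of $Z$. Let $z_0=\rho$, which is a unit vector orthogonal to $Z$. For a value function $V$, define the row vector $\widehat V=\sum_{j=1}^k(z_jV)z_j\in Z$. Then
$$\xi V=\langle\xi,\widehat V\rangle\quad\text{for }\xi\in Z,\qquad \|\widehat V\|\le\|V\|_\infty .\tag{4}$$
The inequality follows by taking $\xi=\widehat V$ in the identity.

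**Anchors.** An *anchor* for $\rho$ is a vector $w=\rho+\sum_{j=1}^kc_jz_j$ with $c_j\in(h/\sqrt m)\mathbb Z$ and $\|w-\rho\|\le3\lambda$. The weights assigned to a value estimate $V$ are
$$\nu_V=w-\beta\widehat V.\tag{5}$$
They sum to one, though some may be negative.

There are at most $(17m^2/\beta^2)^k$ references. Each has at most $(1+6\lambda\sqrt m/h)^k\le(25m\beta^{-3/2}\epsilon^{-1/2})^k$ anchors. So the number of pairs $(\rho,w)$ is at most
$$M(\epsilon)=\big(425\,m^3\beta^{-7/2}\big)^k\,\epsilon^{-k/2}.$$

**Features.** Define $\phi(\pi),g(V)\in\mathbb R^{m^2}$ as follows, for $0\le i\le k$ and $1\le j\le k$:
$$\phi_{i0}=z_ir_\pi,\quad \phi_{ij}=\langle z_iP_\pi,z_j\rangle,\qquad g_{i0}=\langle\nu_V,z_i\rangle,\quad g_{ij}=\gamma\langle\nu_V,z_i\rangle\,(z_jV).$$
The map $\phi$ is affine, and $g\ne0$ because $g_{00}=1$. For $\pi,\pi'\in\Pi$ we have $z_i(P_{\pi'}-P_\pi)\in Z$, so (4) gives
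$$\nu_V(T_{\pi'}V-T_\pi V)=g(V)\cdot\big(\phi(\pi')-\phi(\pi)\big).\tag{6}$$
On $\mathbb R^{m^2}$ we write $|u|$ for the Euclidean norm and $|u|_H^2=u^\top Hu$.

**The iteration.** Let
$$\alpha=\frac1{2m^2},\qquad L=\Big\lceil\frac1\beta\ln\frac{100m}{\beta^2\epsilon}\Big\rceil,\qquad K=\Big\lceil16m^4\ln\frac{105m^2}{\beta^2\epsilon}\Big\rceil .$$
A run for the pair $(\rho,w)$ starts from any $\pi_1\in\Pi$, with $V_0=0$ and $H_1=I/(20m\lambda^2)$. At iteration $t=1,\dots,K$, it first updates the value estimate and the weights:
$$V_t=T_{\pi_t}^LV_{t-1},\qquad \nu_t=\nu_{V_t},\qquad g_t=g(V_t).\tag{7}$$
It then updates the damping matrix:
$$\kappa_t=\sqrt{g_t^\top H_t^{-1}g_t},\qquad H_t'=H_t+\frac{2\alpha}{\kappa_t^2}g_tg_t^\top,\qquad H_{t+1}=\frac{H_t'}{1+\alpha^2}.\tag{8}$$
Finally it takes the constrained greedy step, which is a convex quadratic program:
$$\pi_{t+1}\in\arg\max_{\pi\in\Pi}\Big\{\nu_tT_\pi V_t-\frac{\kappa_t}{2\alpha}\,|\phi(\pi)-\phi(\pi_t)|^2_{H_t'}\Big\}.\tag{9}$$
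The procedure makes one run for each pair and outputs the $(\pi_t,V_t)$ with the largest $\mu V_t$. All ties may be broken arbitrarily. When $k=0$ there is a single run, $\nu_t=\mu$, and (9) is the greedy step of (2) with a damping term.

**THEOREM 3.1.** *Consider any finite MDP, any distribution $\mu$ and any nonempty linearly constrained policy class $\Pi$, and let $k$ be the drift dimension.*

1. *For every $\epsilon\in(0,1]$, reweighted constrained value iteration outputs an $\epsilon$-optimal policy $\pi\in\Pi$ and an estimate $V$ with $\|V-V_\pi\|_\infty\le\epsilon$. The total number of iterations is at most*
$$\Big(\frac{425\,(k+1)^3}{(1-\gamma)^{7/2}}\Big)^{k}\ \epsilon^{-k/2}\ \Big\lceil16(k+1)^4\ln\frac{105(k+1)^2}{(1-\gamma)^2\epsilon}\Big\rceil .$$
2. *If the procedure is repeated with $\epsilon\to0$, the distance from its estimates to the set $\{V_\pi:\pi\text{ is optimal in }\Pi\}$ tends to zero. In particular, if the optimal policy is unique, the estimates converge to its value function.*
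3. *The tolerances can be chosen so that, after $N$ iterations in total, the latest output has suboptimality $O((\log N/N)^{2/k})$ if $k\ge1$, and $e^{-\Omega(N)}$ if $k=0$. The constants depend only on $k$ and $\gamma$.*

PROOF. Fix an optimal policy $\pi^*$. Write $P_*$, $T_*$, $V^*$ and $d^*$ for its transition matrix, backup, value function and occupancy. We find a reference and an anchor suited to $\pi^*$, and then show that the run for this pair succeeds.

**Claim 1.** *Let $\rho$ be a reference and let $\pi\in\Pi$. If $\rho P_\pi\le c\rho$, then $\|\xi P_\pi\|^2\le c\|\xi\|^2$ for all $\xi$ in the span of $\mathcal D$.*

*Proof of Claim 1.* By the Cauchy–Schwarz inequality,
$$(\xi P_\pi)(s')^2\le(\rho P_\pi)(s')\sum_s\frac{\xi(s)^2}{\rho(s)}P_\pi(s,s').$$
Divide by $\rho(s')$ and sum over the support of $\rho$. □

**LEMMA 3.1.** *There is a reference for which $\|\gamma\xi P_*\|\le(1-\beta/4)\|\xi\|$ for all $\xi\in Z$.*

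PROOF. Let $\rho^*=\beta\sigma(I-\gamma P_*)^{-1}\in\mathcal D$. Since $\rho^*=\beta\sigma+\gamma\rho^*P_*$, we have
$$\rho^*\ge\beta\sigma,\qquad\gamma\rho^*P_*\le\rho^*.$$
Round the barycentric coordinates $c_1,\dots,c_k$ of $\rho^*$ toward zero, to multiples of $\beta^2/(4m^2)$. The resulting vector $\rho$ satisfies, entrywise,
$$|\rho-\rho^*|\le\frac{\beta^2}{4m^2}\sum_{i=1}^k(b_i+b_0)\le\frac{\beta^2}4\sigma\le\frac\beta4\rho^*.$$
Hence $\rho\ge\frac34\rho^*\ge\beta\sigma/2$, so $\rho$ is a reference. Moreover,
$$\gamma\rho P_*\le(1+\beta/4)\rho^*\le\frac{1+\beta/4}{1-\beta/4}\,\rho .$$
Claim 1 now gives
$$\|\gamma\xi P_*\|^2\le(1-\beta)\frac{1+\beta/4}{1-\beta/4}\|\xi\|^2\le(1-\beta/2)\|\xi\|^2\le(1-\beta/4)^2\|\xi\|^2.\qquad□$$

We use this reference from now on. The next lemma takes the place of stationarity. It shows that an error of size $h$ in the anchor costs only $O(h^2)$, for all value estimates at once.

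**LEMMA 3.2.** *There is an anchor such that, for every $V\in\mathbb R^S$,*
$$J^*\le\beta\mu V+\nu_V(T_*V-V)+\epsilon/4.\tag{10}$$

PROOF. Let $w^*=d^*+\beta\widehat{V^*}\in\rho+Z$. By (3), $\|d^*-\rho\|^2=\|d^*\|^2-1\le4\lambda^2$. By (4), $\|\beta\widehat{V^*}\|\le1$. Thus $\|w^*-\rho\|\le3\lambda$. Rounding the coordinates of $w^*-\rho$ toward zero gives an anchor $w$ with $\|w^*-w\|\le h$.

Put $G=I-\gamma P_*$. Then $ZG\subseteq Z$, and by Lemma 3.1,
$$\|\xi G\|\le2\|\xi\|,\qquad\langle\xi G,\xi\rangle\ge\frac\beta4\|\xi\|^2\qquad\text{for }\xi\in Z.$$
Given $V$, let $e=\widehat{V^*}-\widehat V$. By (5),
$$d^*-\nu_V=(w^*-w)-\beta e\in Z .$$
Using both identities in (1), and then (4), we obtain
$$\begin{aligned}
J^*-\beta\mu V-\nu_V(T_*V-V)&=(d^*-\nu_V)\,G\,(V^*-V)\\
&=\langle(w^*-w)G,e\rangle-\beta\langle eG,e\rangle\\
&\le2h\|e\|-\frac{\beta^2}4\|e\|^2\\
&\le\frac{4h^2}{\beta^2}=\frac\epsilon4 .\qquad□
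\end{aligned}$$

Put $\delta=\epsilon/(100\lambda^2)$. In every run we have $V_t\in\mathcal V$ and, by the choice of $L$,
$$\|V_t-V_{\pi_t}\|_\infty\le\gamma^L/\beta\le\delta.\tag{11}$$

**LEMMA 3.3.** *In the run for the reference of Lemma 3.1 and the anchor of Lemma 3.2, some $t\le K$ satisfies $J(\pi_t)\ge J^*-7\epsilon/8$.*

PROOF. We first bound the quantities in the iteration. By (4) and (5), $\|\nu_t-\rho\|\le3\lambda+1\le4\lambda$. Therefore
$$\|\nu_t\|^2\le17\lambda^2,\qquad|g_t|^2=\|\nu_t\|^2\big(1+\gamma^2\|\widehat{V_t}\|^2\big)\le34\lambda^2/\beta^2.\tag{12}$$
For $\pi\in\Pi$, (3) gives $\rho P_\pi\le4\lambda^2\rho$, so $\|z_iP_\pi\|^2\le4\lambda^2$ by Claim 1. Also $|z_ir_\pi|\le\|z_i\|_1\le1$. Hence
$$|\phi(\pi)|^2\le5m\lambda^2.\tag{13}$$

Suppose that $J(\pi_t)<J^*-7\epsilon/8$ for all $t\le K$, and let $u_t=\phi(\pi^*)-\phi(\pi_t)$. By (11), $\|T_{\pi_t}V_t-V_t\|_\infty\le2\delta$. By (12), $\|\nu_t\|_1\le5\lambda$. So (6) and (10) give
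$$\begin{aligned}
g_t\cdot u_t&=\nu_t(T_*V_t-V_t)-\nu_t(T_{\pi_t}V_t-V_t)\\
&\ge J^*-J(\pi_t)-\epsilon/4-(1+10\lambda)\delta\ >\ \epsilon/2,
\end{aligned}\tag{14}$$
where we used $(1+10\lambda)\delta\le0.11\,\epsilon<\epsilon/8$.

**Claim 2.** *Under this supposition, $|u_t|_{H_t}\le1$ for all $t\le K+1$.*

*Proof of Claim 2.* The case $t=1$ follows from (13). Assume the claim for some $t\le K$, and put $\bar g=g_t/\kappa_t$ and $\omega=\bar g\cdot u_t$. Then $\omega>0$ by (14), and $\omega\le1$ by the Cauchy–Schwarz inequality.

By (6) and completing the square, step (9) makes $\phi(\pi_{t+1})$ the projection of $\phi(\pi_t)+\alpha(H_t')^{-1}\bar g$ onto the convex set $\phi(\Pi)$, in the norm $|\cdot|_{H_t'}$. Projection does not increase the distance to $\phi(\pi^*)$. Since $H_t'\succeq H_t$, we get
$$\begin{aligned}
|u_{t+1}|_{H_t'}^2&\le|u_t-\alpha(H_t')^{-1}\bar g|^2_{H_t'}\\
&=|u_t|_{H_t}^2+2\alpha\omega^2-2\alpha\omega+\alpha^2\,\bar g^\top(H_t')^{-1}\bar g\ \le\ 1+\alpha^2 .
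\end{aligned}$$
Dividing by $1+\alpha^2$ proves Claim 2.

We now compare the trace and the determinant of $H_{K+1}$. Claim 2 and (14) give $\kappa_t\ge g_t\cdot u_t>\epsilon/2$. By (8) and (12), the trace grows at most linearly:
$$\operatorname{tr}H_{K+1}\le\frac{m^2}{20m\lambda^2}+K\,\frac{136\lambda^2}{m^2\beta^2\epsilon^2}.$$
The determinant grows exponentially, since
$$\ln\frac{\det H_{t+1}}{\det H_t}=\ln(1+2\alpha)-m^2\ln(1+\alpha^2)\ge\alpha-m^2\alpha^2=\frac1{4m^2}.$$
The arithmetic-geometric mean inequality gives $(\det H_{K+1})^{1/m^2}\le\operatorname{tr}H_{K+1}/m^2$. Multiplying by $20m\lambda^2$, we obtain
$$e^x\le1+cx,\qquad\text{where }x=\frac K{4m^4},\quad c=\frac{10880\,m^3}{\beta^4\epsilon^2}.$$
Since $e^{x/2}\le(e^x-1)/x$ for $x>0$, it follows that $x\le2\ln c$. Hence
$$K\le16m^4\ln\sqrt c<16m^4\ln\frac{105m^2}{\beta^2\epsilon},$$
which contradicts the choice of $K$. □

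We can now finish the proof of the theorem. By (11), $|\beta\mu V_t-J(\pi_t)|\le\delta$ in every run. By Lemma 3.3, the output therefore has return at least $J^*-7\epsilon/8-2\delta\ge J^*-\epsilon$. There are at most $M(\epsilon)K$ iterations. Together with (11), this proves part 1.

The set $\Pi$ is compact, and $J(\pi)$ and $V_\pi$ are continuous in $\pi$. So every limit point of the output policies is optimal, and part 2 follows from part 1.

For part 3 with $k\ge1$, use the tolerances $\epsilon_j=2^{-j}$. The first $j$ repetitions take $O(j\,2^{jk/2})$ iterations. For $k=0$, use $\epsilon_j=2^{-2^j}$, so that the first $j$ repetitions take $O(2^j)$ iterations. Inverting these bounds gives the stated rates. □

## 4. A CONCRETE ALGORITHM

### 4.1 Computing the Drift Space

The drift space need not be supplied by the user. Linear programming gives policies $\pi^{(0)},\pi^{(1)},\dots$ that form an affine basis of $\Pi$. Since $P_\pi$ is affine in $\pi$, the space $Z$ is the smallest subspace that contains every $\mu P_{\pi^{(j)}}-\mu$ and is invariant under every $P_{\pi^{(j)}}$. It is found by at most $|S|$ rounds of matrix multiplication and Gaussian elimination.

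The basis $b_0,\dots,b_k$ is a 2-approximate barycentric spanner of $\mathcal D$. The method of Awerbuch and Kleinberg [4] finds one by solving a number of linear programs over $\mathcal D$ that is polynomial in $m$. Neither computation depends on $\epsilon$. Figure 1 collects the steps.

```
Procedure Reweighted Constrained Value Iteration
Input: an MDP, a constrained class Π, a tolerance ε.
  1. Compute Z and the basis b_0, ..., b_k.
  2. For each reference ρ and each anchor w for ρ
     2.1 Initialize π_1, V_0 and H_1.
     2.2 For t = 1 to K
           update the values and the weights by (7);
           update the damping matrix by (8);
           choose π_{t+1} by the quadratic program (9).
  3. Output the pair (π_t, V_t) with the largest μV_t.
```

**Figure 1: Constrained value iteration for a drifting population.**

Every policy that the algorithm visits satisfies the resource constraints exactly.

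### 4.2 Coupling the Procedure with an Approximate Model

A model fitted to data will be inexact, and the true drift may be only approximately low-dimensional. The resulting loss is linear in the model error.

**COROLLARY 4.1.** *Suppose that $\|\tau(\cdot|s,a)-\tau'(\cdot|s,a)\|_1\le\eta$ for all $s,a$, and that $\tau'$ has drift dimension $k$. Run on $\tau'$, the procedure outputs a policy that is $(\epsilon+\gamma\eta/\beta)$-optimal for $\tau$, within the iteration bound of Theorem 3.1.*

PROOF. Use primes for quantities defined by $\tau'$. Applying (1) with $V=V'_\pi$ gives
$$J(\pi)-J'(\pi)=\gamma\,d_\pi(P_\pi-P'_\pi)V'_\pi .$$
Each row of $P_\pi-P_\pi'$ sums to zero and has $\ell_1$ norm at most $\eta$, and $V'_\pi\in\mathcal V$. Hence $|J(\pi)-J'(\pi)|\le\gamma\eta/(2\beta)$. Apply this to the output and to an optimal policy for $\tau$. □

## 5. OPTIMALITY OF THE RATE

We now show that the exponent in Theorem 3.1 cannot be improved. Consider algorithms that know the MDP and the drift space, have unlimited computing power, and access $\Pi$ by *allocation queries*. A query specifies a continuous concave function of the policy, and the answer is some maximizer of that function over $\Pi$. Steps (2) and (9) are such queries. So are the steps of Frank–Wolfe, projected gradient, mirror ascent and projected Langevin methods.

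**THEOREM 5.1.** *Let $k\ge1$ and $\gamma\in(0,1)$.*

1. *For $\epsilon\in(0,1]$, on every instance of drift dimension $k$, an $\epsilon$-optimal policy can be found with $M(\epsilon)$ allocation queries.*
2. *There is an MDP with $2k+1$ states and two actions, satisfying $\mu P_a=\mu$ for both actions, with the following property. Let $0<\epsilon\le\gamma/(5k)$. Suppose that a randomized algorithm makes at most $N$ queries, and finds an $\epsilon$-optimal policy with probability at least $1/2$ for every linearly constrained class of drift dimension $k$. Then*
$$N\ge\frac12\Big(\frac{\gamma}{5k\epsilon}\Big)^{k/2}-1 .$$

*Thus, for fixed $k$ and $\gamma$, the worst-case number of allocation queries is $\Theta(\epsilon^{-k/2})$.*

PROOF. For part 1, associate with each pair $(\rho,w)$ the function
$$\Phi(\pi)=\min_{V\in\mathcal V}\big[\beta\mu V+\nu_V(T_\pi V-V)\big].$$
It is continuous and concave, being the minimum of a compact family of affine functions of $\pi$. Taking $V=V_\pi$ shows that $\Phi\le J$. By Lemma 3.2, some pair has $\Phi(\pi^*)\ge J^*-\epsilon/4$. So it suffices to maximize each $\Phi$ over $\Pi$ and output the maximizer with the largest return.

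For part 2, we use a resisting oracle argument in the manner of [12], hiding a single good vertex.

*The MDP.* The states are $0$ and $(i,\pm)$ for $i=1,\dots,k$, with $\mu(0)=1/2$ and $\mu(i,\pm)=1/(4k)$. The action *stay* earns $1$ and keeps the state. The action *switch* earns $0$, exchanges $(i,+)$ with $(i,-)$, and keeps state $0$. Both actions preserve $\mu$.

For $x\in[-1,1]^k$ and $y\in[0,1]$, let $\pi_{x,y}$ stay with probability $(1\pm x_i)/2$ in state $(i,\pm)$, and with probability $1-y$ in state $0$. This parametrization is affine and injective. Conditionally on starting in pair $i$, the expected reward at time zero is $1/2$. At every later time the state is $(i,\pm)$ with probability $(1\pm x_i)/2$, so the expected reward is $(1+x_i^2)/2$. With $\theta=\gamma/(2k)$, it follows that
$$J(\pi_{x,y})=\frac34+\frac{\theta|x|^2-y}2.\tag{15}$$

*The policy classes.* Let $q=\lfloor\sqrt{\gamma/(5k\epsilon)}\rfloor\ge1$, and let $X$ be the grid $\{-1,-1+2/q,\dots,1\}^k$. Then $|X|=(q+1)^k\ge(\gamma/(5k\epsilon))^{k/2}$. For $x\in X$, let $p_x=\pi_{x,\theta|x|^2}$, which has return $3/4$. Define
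$$\Pi_\circ=\operatorname{conv}\Big\{\frac{p_x+p_{x'}}2:\ x,x'\in X,\ x\ne x'\Big\},\qquad\Pi_x=\operatorname{conv}\big(\Pi_\circ\cup\{p_x\}\big).$$
Each $\Pi_x$ is a polytope and $\mu$ is positive, so $\Pi_x$ is a linearly constrained class.

The vectors $x$ and $(x+x')/2$, for $x'\in X$, span $\mathbb R^k$. So the drift space of $\Pi_x$ is the span of the $k$ vectors $\mathbf 1_{(i,+)}-\mathbf 1_{(i,-)}$. It is the same for all $x$, and reveals nothing about $x$.

By (15), a midpoint $(p_x+p_{x'})/2$ with $x\ne x'$ has return
$$\frac34-\frac{\theta|x-x'|^2}8\le\frac34-\frac\gamma{4kq^2}<\frac34-\epsilon .$$
Since (15) is convex in $(x,y)$, every policy in $\Pi_\circ$ has return below $3/4-\epsilon$. An $\epsilon$-optimal policy for $\Pi_x$ must therefore lie in $\Pi_x\setminus\Pi_\circ$.

**Claim 3.** *If $x\ne x'$, $\pi\in\Pi_x\setminus\Pi_\circ$ and $\pi'\in\Pi_{x'}\setminus\Pi_\circ$, then the segment from $\pi$ to $\pi'$ meets $\Pi_\circ$.*

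*Proof of Claim 3.* Write $\pi=(1-a)\pi_\circ+ap_x$ and $\pi'=(1-b)\pi_\circ'+bp_{x'}$, with $\pi_\circ,\pi_\circ'\in\Pi_\circ$ and $a,b\in(0,1]$. Then
$$\frac{b\pi+a\pi'}{a+b}=\frac{b(1-a)\,\pi_\circ+a(1-b)\,\pi_\circ'+2ab\,\frac{p_x+p_{x'}}2}{a+b}.$$
The right side is a convex combination of points of $\Pi_\circ$. This proves Claim 3.

The claim has two consequences. Taking $\pi=\pi'$ shows that the sets $\Pi_x\setminus\Pi_\circ$ are pairwise disjoint. Also, for a concave $f$, at most one $x$ satisfies $\max_{\Pi_x}f>\max_{\Pi_\circ}f$. If two did, then $f$ would exceed $\max_{\Pi_\circ}f$ on the whole segment between the two maximizers, and that segment meets $\Pi_\circ$.

*The oracle.* For each $f$, fix a maximizer over $\Pi_\circ$. Let the oracle for $\Pi_x$ return it whenever it is also a maximizer over $\Pi_x$.

Fix the random choices of the algorithm, and run it for at most $N$ queries with the answers for $\Pi_\circ$. For all but at most $N$ points $x$, the run on $\Pi_x$ is identical to this one. By disjointness, the common output is $\epsilon$-optimal for at most one of those classes. So the algorithm succeeds on at most $N+1$ classes in all. Averaging over its random choices gives $|X|/2\le N+1$. □

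## 6. CONCLUDING REMARKS

With value-dependent weights, constrained value iteration reaches the global optimum without any stationarity condition. For fixed drift dimension $k\ge1$ and fixed discount factor, its number of greedy steps is optimal up to one logarithmic factor.

Some questions remain. Our upper and lower bounds agree in their dependence on $\epsilon$, but not in their constants, and the constant in the upper bound grows exponentially with $k$. The lower bound counts allocation queries and uses classes whose number of constraints may grow with $1/\epsilon$, so it does not exclude faster methods that exploit a few explicit constraints. Finally, our procedure works from a given or fitted model. A model-free counterpart with optimal sample complexity is open.

## 7. REFERENCES

[1] N. Abe, P. Melville, C. K. Reddy, C. Pendus, and D. L. Jensen. Integrating data modeling and dynamic optimization using constrained reinforcement learning. Manuscript, IBM T. J. Watson Research Center.

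[2] N. Abe, P. Melville, C. Pendus, C. K. Reddy, D. L. Jensen, et al. Optimizing debt collections using constrained reinforcement learning. In *Proceedings of KDD*, 2010.

[3] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. Preprint, 2025.

[4] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

[5] E. Banijamali, Y. Abbasi-Yadkori, M. Ghavamzadeh, and N. Vlassis. Optimizing over a restricted policy class in Markov decision processes. arXiv:1802.09646.

[6] J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. arXiv:1906.01786.

[7] J. Grand-Clément, N. Si, and S. Wang. Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435.

[8] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

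[9] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *Proceedings of ICML*, 2002.

[10] M. Li, D. Kuhn, and T. Sutter. Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets. arXiv:2305.19004.

[11] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

[12] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[14] U. Sherman, T. Koren, and Y. Mansour. Convergence and sample complexity of first-order methods for agnostic reinforcement learning. arXiv:2507.04406.

[15] Z. Tang, Y. Feng, L. Li, D. Zhou, and Q. Liu. Doubly robust bias reduction in infinite horizon off-policy estimation. In *Proceedings of ICLR*, 2020.

[16] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5):674–690, 1997.

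[17] S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57, 1992.

[18] W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 38(1), 2013.
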